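\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\e}{\varepsilon}
\newcommand{\lan}{\langle}
\newcommand{\ran}{\rangle}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{\bf Weak Closed-Loop Solvability of Mean-Field Stochastic Linear-Quadratic Problems:
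A Counterexample and a Short Proof of a Corrected Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We study finite-horizon mean-field stochastic linear-quadratic control problems whose coefficients are deterministic.
A theorem of Sun and Wang (arXiv:1907.01740) asserts that if such a problem is open-loop solvable, then the optimal strategies of the $\e$-perturbed problems converge locally in $L^2$ to a weak closed-loop optimal strategy.
A scalar example shows that this is false as stated: every optimal feedback may be singular at an interior time.
We prove that the theorem holds under its original hypotheses once ``locally'' refers to right-hand neighborhoods, both in the convergence and in the definition of a strategy.
The proof rests on one inequality, obtained by evaluating the perturbed feedback along an unperturbed optimal state.
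We also show that, for an open-loop solvable problem, the original conclusion holds if and only if the least-norm optimal control is Lipschitz in the initial state, locally uniformly over initial times in $(0,T)$.

\medskip
\noindent{\bf Keywords.}
mean-field linear-quadratic control, open-loop solvability, weak closed-loop solvability, least-norm optimal control, completion of squares.

\medskip
\noindent{\bf AMS subject classifications.} 93E20, 49N10, 49N35.

\section{Introduction}\label{sec:intro}

Let $W$ be a one-dimensional standard Brownian motion on a complete probability space $(\Omega,\cF,\mathbb P)$, with augmented natural filtration $\mathbb F=\{\cF_t\}_{t\ge0}$, and fix $T>0$.
Write $\cD$ for the set of \emph{initial pairs} $(t,\xi)$, where $t\in[0,T)$ and $\xi$ is a square-integrable, $\cF_t$-measurable random vector in $\R^n$.
The \emph{controls} form the Hilbert space $\cU[t,T]$ of progressively measurable $\R^m$-valued processes with $\|u\|^2=\E\int_t^T|u(s)|^2ds<\infty$.
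The \emph{state process} solves
\begin{equation}\label{state}
\left\{\begin{aligned}
dX&=\big\{AX+\bar A\E[X]+Bu+\bar B\E[u]+b\big\}ds\\
&\quad+\big\{CX+\bar C\E[X]+Du+\bar D\E[u]+\sigma\big\}dW(s),\qquad s\in[t,T],\\
X(t)&=\xi,
\end{aligned}\right.
\end{equation}
and the \emph{cost functional} is
\begin{align}\label{cost}
J(t,\xi;u)=\E\Big\{&\lan GX(T),X(T)\ran+2\lan g,X(T)\ran
+\lan\bar G\E[X(T)],\E[X(T)]\ran+2\lan\bar g,\E[X(T)]\ran\nonumber\\
&+\int_t^T\big[f(s,X,u)+\bar f(s,\E[X],\E[u])\big]ds\Big\}.
\end{align}
Here
\[
f(s,x,u)=\lan Qx,x\ran+2\lan Sx,u\ran+\lan Ru,u\ran+2\lan q,x\ran+2\lan\rho,u\ran,
\]
and $\bar f$ is formed in the same way from $\bar Q,\bar S,\bar R,\bar q,\bar\rho$.
The time argument is suppressed, and only the data $b,\sigma,g,q,\rho$ may be random.
The integrability conditions (H1) and (H2) of Section~\ref{sec:prelim} are always in force. No sign condition is placed on the weights.

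\medskip
\noindent{\bf Problem (MF-SLQ).} Given $(t,\xi)\in\cD$, minimize $J(t,\xi;u)$ over $u\in\cU[t,T]$.

\medskip
A minimizer $u$ is an \emph{open-loop optimal control}, and together with its state it forms an \emph{optimal pair} $(X,u)$.
The problem is \emph{open-loop solvable} if a minimizer exists for every $(t,\xi)\in\cD$.
Setting $b,\sigma,g,\bar g,q,\bar q,\rho,\bar\rho$ equal to zero gives the \emph{homogeneous} state equation and the homogeneous cost $J^0$.

The study of Problem (MF-SLQ) goes back to Yong \cite{Yong13}.
Its open-loop and closed-loop theories were developed by Sun \cite{Sun17} and by Li, Sun, and Yong \cite{LSY16}, following the treatment of the classical problem by Sun, Li, and Yong \cite{SLY16}.
An open-loop solvable problem need not have an optimal feedback
\[
u=\Theta X+\bar\Theta\E[X]+v
\]
with $(\Theta,\bar\Theta,v)$ square-integrable on $[t,T]$.
For this reason Wang, Sun, and Yong \cite{WSY19} introduced \emph{weak closed-loop strategies} for the classical problem; see \cite{WLX21,LWXZ24} for other settings.
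In the mean-field version, due to Sun and Wang \cite{SW19}, the triple $(\Theta,\bar\Theta,v)$ has to be square-integrable only on compact subintervals of $(t,T)$, while the resulting control has to lie in $\cU[t,T]$.

Let $(\Theta_\e,\bar\Theta_\e,v_\e)$ be the optimal feedback for the perturbed cost $J+\e\|u\|^2$.
The main result of \cite{SW19}, Theorem 4.7 there, states that for an open-loop solvable problem these triples converge in $L^2$ on compact subintervals of $(0,T)$, and that the limit is a weak closed-loop optimal strategy on every $(t,T)$.
Open-loop and weak closed-loop solvability would then be equivalent.
This statement cannot be proved in that form, as the following example shows.

\begin{example}\label{ex:counter}
Let $n=m=1$ and $T=2$, and take
\[
dX(s)=\mathbf 1_{[0,1)}(s)u(s)\,ds,\qquad J(t,\xi;u)=\E|X(2)|^2.
\]
If $t<1$, the constant control $u=-\xi/(1-t)$ has cost zero.
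If $t\ge1$, all controls have the same cost.
So the problem is open-loop solvable.

Suppose that $(\Theta,\bar\Theta,v)$ is a weak closed-loop optimal strategy on $(t,2)$ for some $t<1$.
Let $X_1$ and $X_0$ be closed-loop states starting from $\xi=1$ and $\xi=0$.
The function $y=\E[X_1-X_0]$ is absolutely continuous, $y(t)=1$, and $\dot y=(\Theta+\bar\Theta)y$ a.e.\ on $(t,1)$.
Choose $a\in(t,1)$ with $y(a)\ne0$.
Since $[a,1]$ is a compact subinterval of $(t,2)$, the function $\Theta+\bar\Theta$ is integrable on it, and
\[
y(2)=y(1)=y(a)\exp\int_a^1(\Theta+\bar\Theta)\,ds\ne0.
\]
But optimality forces $X_1(2)=X_0(2)=0$.
Hence no weak closed-loop optimal strategy exists on $(t,2)$.
\end{example}

Two questions follow. \emph{What does open-loop solvability imply about the perturbed strategies? When is the conclusion of \cite[Theorem 4.7]{SW19} valid?}

Theorem~\ref{thm:main} answers the first.
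With no additional hypothesis, all the assertions of \cite[Theorem 4.7]{SW19} hold if convergence and square-integrability are required on some interval $[s,s+\delta]$ to the right of each interior time $s$, in place of every compact subinterval.
Moreover, the limiting closed-loop system has a unique solution, and the control it produces is the optimal control of least norm.
Theorem~\ref{thm:sharp} answers the second by a necessary and sufficient condition.
In particular, the conclusion of \cite[Theorem 4.7]{SW19} holds in its original form whenever the problem is weakly closed-loop solvable at all.

The argument in \cite{SW19} first proves strong convergence of the perturbed controls by weak compactness.
It then passes to the homogeneous problem, derives separate Cauchy estimates for the three components of the strategy, and takes limits in the perturbed closed-loop system.
We keep the state fixed instead.
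For any optimal pair $(X,u)$ of the \emph{unperturbed} problem, completion of squares gives
\begin{equation}\label{key-intro}
\big\|u-\Theta_\e X-\bar\Theta_\e\E[X]-v_\e\big\|^2\le\big\lan\e(\cM_t+\e)^{-1}u,u\big\ran,
\end{equation}
where $\cM_t$ is the operator of the quadratic form $J^0(t,0;\cdot)$.
The right-hand side tends to zero when $u$ is the least-norm optimal control.
Because $X$ does not depend on $\e$, the convergence of the strategies and the optimality of their limit can both be read off from \eqref{key-intro}.
Besides textbook facts, we use only the well-posedness of \eqref{state} and the theorem of Sun \cite{Sun17} that defines the perturbed strategies.
No result proved in \cite{SW19} is used.

Several ingredients are borrowed.
The perturbation method comes from \cite{SLY16,Sun17}, and the classical counterpart of the bound \eqref{Sigma} appears in \cite[Theorem 2.7]{WSY19}, where it is attributed to \cite{SLY16}.
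Recovering a gain by inverting a matrix of expected states on a short interval is an idea of \cite{WSY19,SW19}, and separating the two gains by means of centered initial states is taken from \cite{SW19}.
The behavior of $\e(\cM_t+\e)^{-1}$ is a basic fact of Tikhonov regularization \cite{EHN96}.
We also claim no priority for relaxing local square-integrability: the current arXiv text of \cite{WSY19} asks only for measurability in its Definition 2.5, and Example~\ref{ex:counter} says nothing against that formulation.
Finally, an example in which optimal states must vanish at an interior time is used by Zhang, Yang, and Meng \cite[Section 6.3]{ZYM26} to exhibit a jump of the value function.

Section~\ref{sec:prelim} contains the assumptions, the definitions and the two quoted results.
Inequality \eqref{key-intro} is proved in Section~\ref{sec:estimate}, and the two theorems in Section~\ref{sec:weak}.
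Section~\ref{sec:example} works out an example with smooth coefficients.

\section{Preliminaries}\label{sec:prelim}

Matrices carry the Frobenius norm.
For a symmetric matrix function $N$, the notation $N\gg0$ means that $N\ge\lambda I$ a.e.\ for some $\lambda>0$.
We abbreviate $\hat A=A+\bar A$, $\hat B=B+\bar B$, and so on.
The following assumptions are those of \cite{SW19}; all matrices and vectors have the sizes dictated by \eqref{state} and \eqref{cost}.

\medskip
\noindent{\bf(H1)} The functions $A,\bar A\in L^1(0,T)$, $B,\bar B,C,\bar C\in L^2(0,T)$ and $D,\bar D\in L^\infty(0,T)$ are deterministic.
The processes $b,\sigma$ are progressively measurable, and $\E(\int_0^T|b|ds)^2+\E\int_0^T|\sigma|^2ds<\infty$.

\medskip
\noindent{\bf(H2)} The functions $Q,\bar Q,\bar q\in L^1(0,T)$, $S,\bar S,\bar\rho\in L^2(0,T)$, $R,\bar R\in L^\infty(0,T)$ and the constants $G,\bar G,\bar g$ are deterministic, and $G,\bar G,Q,\bar Q,R,\bar R$ are symmetric.
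The vector $g$ is $\cF_T$-measurable, the processes $q,\rho$ are progressively measurable, and $\E|g|^2+\E(\int_0^T|q|ds)^2+\E\int_0^T|\rho|^2ds<\infty$.

\medskip
The first quoted result is standard; see \cite[Proposition 2.1]{Yong17} and \cite[Section 2]{Sun17}.

\begin{lemma}\label{lem:sde}
Under {\rm(H1)}, for each $(t,\xi)\in\cD$ and $u\in\cU[t,T]$, equation \eqref{state} has exactly one continuous adapted solution with $\E\sup_s|X(s)|^2<\infty$.
If $b=\sigma=0$, then $\E\sup_s|X(s)|^2\le K(\E|\xi|^2+\|u\|^2)$, where $K$ does not depend on $t$, $\xi$ or $u$.
\end{lemma}

The state depends on $(\xi,u)$ in a continuous affine way, so
\[
J(t,\xi;u)=\lan\cM_tu,u\ran+2\lan\cL_t\xi+\ell_t,u\ran+J(t,\xi;0),
\qquad \lan\cM_tu,u\ran=J^0(t,0;u),
\]
where $\cM_t$ is bounded and self-adjoint, $\cL_t$ is bounded and linear, and $\ell_t\in\cU[t,T]$.
Thus $u$ is optimal for $(t,\xi)$ if and only if
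\begin{equation}\label{stationary}
\cM_t\ge0\qquad\text{and}\qquad\cM_tu+\cL_t\xi+\ell_t=0.
\end{equation}
When optimal controls exist, they form a coset of $\ker\cM_t$.
Exactly one of them lies in $(\ker\cM_t)^\perp$, namely the one of least norm.
We denote it by $u^{t,\xi}$ and its state by $X^{t,\xi}$.

A \emph{strategy} on $(t,T)$ is a triple $\Gamma=(\Theta,\bar\Theta,v)$ of two measurable deterministic $\R^{m\times n}$-valued functions and a progressively measurable $\R^m$-valued process. We put
\[
\Gamma[X]=\Theta X+\bar\Theta\E[X]+v.
\]
Square-integrability and $L^2$-convergence of strategies on a set $H$ of times refer to the norm
$\big(\int_H(|\Theta|^2+|\bar\Theta|^2+\E|v|^2)ds\big)^{1/2}$.
A \emph{closed-loop solution} for $(t,\xi)$ is the state $X$ of a control $u\in\cU[t,T]$ that satisfies $u=\Gamma[X]$ a.e.
This control is called the \emph{outcome}.

\begin{definition}\label{def:weak}
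A strategy $\Gamma$ is \emph{optimal on $(t,T)$} if, for every initial state $\xi$ at time $t$, it has a unique closed-loop solution and the outcome is open-loop optimal for $(t,\xi)$.
An optimal strategy on $(t,T)$ is called
\begin{enumerate}[(i)]
\item a \emph{weak closed-loop optimal strategy} if it is square-integrable on each compact subinterval of $(t,T)$;
\item a \emph{one-sided weak closed-loop optimal strategy} if, for each $s\in(t,T)$, it is square-integrable on $[s,s+\delta]$ for some $\delta>0$.
\end{enumerate}
Problem (MF-SLQ) is \emph{(one-sided) weakly closed-loop solvable} if a strategy of the respective kind exists for every $t\in[0,T)$.
\end{definition}

Part (i) is \cite[Definition 2.4]{SW19}.
There the outcome is compared with the outcomes of other strategies, which amounts to the same thing because every control $u$ is the outcome of $(0,0,u)$.
Uniqueness of the closed-loop solution is implicit in \cite{SW19}.
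We prove it for the strategy we construct, and we do not use it for the given strategy in Example~\ref{ex:counter} or in Theorem~\ref{thm:sharp}(i).

The second quoted result is from \cite[Sections 4 and 5]{Sun17}.
It concerns the uniformly convex cost $J_\e(t,\xi;u)=J(t,\xi;u)+\e\|u\|^2$.
By \eqref{stationary}, its hypothesis $\cM_0\ge0$ holds whenever Problem (MF-SLQ) is open-loop solvable.

\begin{theorem}[Sun]\label{thm:sun}
Assume {\rm(H1)}, {\rm(H2)} and $\cM_0\ge0$, and let $\e>0$. The Riccati system
\begin{equation}\label{riccati}
\left\{\begin{aligned}
&\dot P_\e+P_\e A+A^\top P_\e+C^\top P_\e C+Q=\Theta_\e^\top\Sigma_\e\Theta_\e,&&P_\e(T)=G,\\
&\dot\Pi_\e+\Pi_\e\hat A+\hat A^\top\Pi_\e+\hat C^\top P_\e\hat C+\hat Q=\hat\Theta_\e^\top\hat\Sigma_\e\hat\Theta_\e,&&\Pi_\e(T)=\hat G,
\end{aligned}\right.
\end{equation}
in which
\begin{equation}\label{gains}
\begin{aligned}
\Sigma_\e&=R+\e I+D^\top P_\e D,&\qquad \Theta_\e&=-\Sigma_\e^{-1}(B^\top P_\e+D^\top P_\e C+S),\\
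\hat\Sigma_\e&=\hat R+\e I+\hat D^\top P_\e\hat D,& \hat\Theta_\e&=-\hat\Sigma_\e^{-1}(\hat B^\top\Pi_\e+\hat D^\top P_\e\hat C+\hat S),
\end{aligned}
\end{equation}
has a unique symmetric solution on $[0,T]$ with $\Sigma_\e,\hat\Sigma_\e\gg0$.
Put $\bar\Theta_\e=\hat\Theta_\e-\Theta_\e$.
There is a process $v_\e\in\cU[0,T]$ such that, for every $(t,\xi)\in\cD$, the unique minimizer of $J_\e(t,\xi;\cdot)$ is the outcome of the square-integrable strategy
$\Gamma_\e=(\Theta_\e,\bar\Theta_\e,v_\e)$.
\end{theorem}

The last property determines $v_\e$, so $\Gamma_\e$ is the perturbed strategy considered in \cite{SW19}.
We shall not need the explicit formula for $v_\e$.

\section{A Perturbation Estimate along Optimal States}\label{sec:estimate}

In this section, (H1) and (H2) hold and Problem (MF-SLQ) is open-loop solvable.
We first measure how far an optimal pair is from obeying the perturbed feedback law.

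\begin{proposition}\label{prop:key}
If $(X,u)$ is an optimal pair for $(t,\xi)\in\cD$, then
\begin{equation}\label{key}
\|u-\Gamma_\e[X]\|^2\le\big\lan\e(\cM_t+\e)^{-1}u,u\big\ran\le\|u\|^2,\qquad\e>0.
\end{equation}
For the least-norm pair, $\Gamma_\e[X^{t,\xi}]\to u^{t,\xi}$ in $\cU[t,T]$ as $\e\to0$.
\end{proposition}

\begin{proof}
We start with the usual completion of squares.
Let $Y$ solve the homogeneous state equation on $[t,T]$ with a control $w$ and an initial state $\eta$ of mean zero.
Writing $Y^\circ=Y-\E[Y]$, and likewise for other processes, we have
\[
dY^\circ=(AY^\circ+Bw^\circ)ds+\big(CY^\circ+Dw^\circ+\hat C\E[Y]+\hat D\E[w]\big)dW,
\qquad d\E[Y]=\big(\hat A\E[Y]+\hat B\E[w]\big)ds.
\]
Apply It\^o's formula to $\lan P_\e Y^\circ,Y^\circ\ran+\lan\Pi_\e\E[Y],\E[Y]\ran$ and take expectations.
Products of a centered factor and a deterministic factor drop out, and \eqref{riccati}--\eqref{gains} give
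\begin{equation}\label{squares}
J^0(t,\eta;w)+\e\|w\|^2=\E\lan P_\e(t)\eta,\eta\ran
+\E\int_t^T\big[\lan\Sigma_\e z^\circ,z^\circ\ran+\lan\hat\Sigma_\e\E[z],\E[z]\ran\big]ds.
\end{equation}
Here $z=w-\Theta_\e Y-\bar\Theta_\e\E[Y]$, so that $z^\circ=w^\circ-\Theta_\e Y^\circ$ and $\E[z]=\E[w]-\hat\Theta_\e\E[Y]$.

Use \eqref{squares} at an arbitrary initial time $r\in(0,T)$, with $\eta=x\sgn W(r)$ and $x\in\R^n$.
The outcome of $(\Theta_\e,\bar\Theta_\e,0)$ makes $z=0$, so $\lan P_\e(r)x,x\ran$ is the minimum of the left-hand side over $w$.
Hence $P_\e(r)$ is nondecreasing in $\e$.
For $0<\e'<\e$ it follows that $\Sigma_\e\ge\Sigma_{\e'}+(\e-\e')I\ge(\e-\e')I$, and similarly for $\hat\Sigma_\e$.
Letting $\e'\to0$, we obtain
\begin{equation}\label{Sigma}
\Sigma_\e\ge\e I,\qquad\hat\Sigma_\e\ge\e I\qquad\text{a.e.}
\end{equation}

Now let $u_\e=\Gamma_\e[X_\e]$ be the minimizer of $J_\e(t,\xi;\cdot)$, with state $X_\e$.
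It satisfies $(\cM_t+\e)u_\e+\cL_t\xi+\ell_t=0$.
By \eqref{stationary}, the difference $w=u-u_\e$ solves $(\cM_t+\e)w=\e u$.
For this $w$ and $\eta=0$ we have $Y=X-X_\e$ and $z=u-\Gamma_\e[X]$.
Therefore \eqref{squares} and \eqref{Sigma} yield
\[
\e\|u-\Gamma_\e[X]\|^2\le\lan(\cM_t+\e)w,w\ran=\e\big\lan u,\e(\cM_t+\e)^{-1}u\big\ran.
\]
Since $\cM_t\ge0$, the operators $\e(\cM_t+\e)^{-1}$ have norm at most one, and \eqref{key} follows.
They tend strongly to zero on the range of $\cM_t$, because $\|\e(\cM_t+\e)^{-1}\cM_t\|\le\e$.
They therefore do so on its closure $(\ker\cM_t)^\perp$, which contains $u^{t,\xi}$.
\end{proof}

To extract the gains from Proposition~\ref{prop:key}, we average against a sign.
Fix $t\in[0,T)$, and let
\[
\chi=1\qquad\text{or, if $t>0$,}\qquad\chi=\sgn W(t).
\]
For deterministic matrices $N,\bar N$, put $N^\chi=N+\E[\chi]\bar N$.
This is $N+\bar N$ in the first case and $N$ in the second.
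In both cases, for any integrable random vector $Y$,
\begin{equation}\label{average}
\E\big[\chi(NY+\bar N\E[Y])\big]=N^\chi\,\E[\chi Y].
\end{equation}

\begin{corollary}\label{cor:Phi}
Let $e_1,\dots,e_n$ be the standard basis of $\R^n$, let $e_0=0$, and let $(X_i,u_i)$ be an optimal pair for $(t,\chi e_i)$, $0\le i\le n$.
Define deterministic matrix functions $\Phi$ and $U$ on $[t,T]$ by
\[
\Phi e_i=\E[\chi(X_i-X_0)],\qquad Ue_i=\E[\chi(u_i-u_0)],\qquad1\le i\le n.
\]
Then $\Phi$ is absolutely continuous and
\begin{equation}\label{Phi}
\dot\Phi=A^\chi\Phi+B^\chi U,\qquad\Phi(t)=I.
\end{equation}
The family $\{\Theta_\e^\chi\Phi\}_{\e>0}$ is bounded in $L^2(t,T)$.
If each $u_i$ is the least-norm optimal control, then $\Theta_\e^\chi\Phi\to U$ in $L^2(t,T)$ as $\e\to0$.
\end{corollary}

\begin{proof}
Multiply the equation for $X_i-X_0$ by the $\cF_t$-measurable sign $\chi$ and take expectations.
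By \eqref{average}, this gives \eqref{Phi}.
Again by \eqref{average}, the $i$th column of $U-\Theta_\e^\chi\Phi$ is $\E[\chi(z_i-z_0)]$, where $z_i=u_i-\Gamma_\e[X_i]$.
Its $L^2$ norm is at most $\|z_i\|+\|z_0\|$, so Proposition~\ref{prop:key} gives both remaining assertions.
\end{proof}

\section{Weak Closed-Loop Solvability}\label{sec:weak}

We can now prove the corrected form of \cite[Theorem 4.7]{SW19}.

\begin{theorem}\label{thm:main}
Assume {\rm(H1)} and {\rm(H2)}, and let Problem {\rm(MF-SLQ)} be open-loop solvable.
Then there is a strategy $\Gamma^*=(\Theta^*,\bar\Theta^*,v^*)$ on $(0,T)$ with the following properties.
\begin{enumerate}[\rm(i)]
\item For each $t\in(0,T)$ there is a $\delta>0$ such that $\Gamma_\e\to\Gamma^*$ in $L^2$ on $[t,t+\delta]$ as $\e\to0$.
The convergence also holds on every compact subset of $(0,T)\setminus Z$, for some countable, relatively closed set $Z\subset(0,T)$.
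\item For each $t\in[0,T)$, $\Gamma^*$ is a one-sided weak closed-loop optimal strategy on $(t,T)$.
Its outcome for $(t,\xi)$ is the least-norm optimal control $u^{t,\xi}$.
\end{enumerate}
Hence, under {\rm(H1)} and {\rm(H2)}, Problem {\rm(MF-SLQ)} is open-loop solvable if and only if it is one-sided weakly closed-loop solvable.
\end{theorem}

\begin{proof}
{\it Step 1: Convergence.}
Fix $t\in(0,T)$, and apply Corollary~\ref{cor:Phi} to the least-norm pairs, for both choices of $\chi$.
Let $[t,t+\delta]\subset(0,T)$ be any interval on which both matrices $\Phi$ are invertible.
Such an interval exists because $\Phi$ is continuous and $\Phi(t)=I$.
Since $\Phi^{-1}$ is bounded there,
\[
\Theta_\e^\chi=(\Theta_\e^\chi\Phi)\Phi^{-1}\to U\Phi^{-1}\qquad\text{in }L^2(t,t+\delta).
\]
The two choices of $\chi$ give the convergence of $\Theta_\e+\bar\Theta_\e$ and of $\Theta_\e$.
With $X=X^{t,0}$, the process
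\[
v_\e=\Gamma_\e[X]-\Theta_\e X-\bar\Theta_\e\E[X]
\]
then converges as well, by Proposition~\ref{prop:key} and because $\sup_s\E|X(s)|^2<\infty$.
Thus $\Gamma_\e$ converges in $L^2$ on $[t,t+\delta]$.

Let $Z$ be the relatively closed set of points of $(0,T)$ that have no neighborhood on which $\Gamma_\e$ converges in $L^2$.
Each point of $Z$ is the left endpoint of an open interval that misses $Z$.
These intervals are pairwise disjoint, so $Z$ is countable.
Countably many intervals of convergence cover $(0,T)\setminus Z$, and the limits on them agree a.e.\ on overlaps.
They define a strategy $\Gamma^*$, which we set equal to zero on $Z$.
This proves (i), and with it the one-sided square-integrability of $\Gamma^*$.

\medskip
{\it Step 2: Optimality.}
Let $(t,\xi)\in\cD$.
By Step 1 and the bound $\sup_s\E|X^{t,\xi}(s)|^2<\infty$, the process $\Gamma_\e[X^{t,\xi}]$ tends to $\Gamma^*[X^{t,\xi}]$ in $L^2$ on compact subsets of $(t,T)\setminus Z$.
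By Proposition~\ref{prop:key}, it tends to $u^{t,\xi}$.
Hence $u^{t,\xi}=\Gamma^*[X^{t,\xi}]$ a.e., so $X^{t,\xi}$ is a closed-loop solution whose outcome is optimal.

\medskip
{\it Step 3: Uniqueness of the closed-loop solution.}
The difference $Y$ of two closed-loop solutions solves the homogeneous state equation with
\begin{equation}\label{difference}
Y(t)=0\qquad\text{and control}\qquad w=\Theta^*Y+\bar\Theta^*\E[Y]\in\cU[t,T].
\end{equation}
We show that any such $Y$ vanishes.
Suppose first that $t>0$, and let $\tau$ be the largest time such that $Y=0$ on $[t,\tau]$ a.s.
If $\tau<T$, then $\Theta^*$ and $\bar\Theta^*$ are square-integrable on some $[\tau,\tau+\delta]$.
After substituting $w$, the equation for $Y$ has coefficients satisfying (H1) on that interval.
Lemma~\ref{lem:sde} gives $Y=0$ there, a contradiction. So $\tau=T$.

Now let $t=0$.
The choice $\chi=1$ is still available in Step 1, so $\Theta^*+\bar\Theta^*\in L^2(0,\delta)$ for some $\delta>0$.
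The mean $y=\E[Y]$ solves $\dot y=[\hat A+\hat B(\Theta^*+\bar\Theta^*)]y$ with $y(0)=0$, and hence vanishes on $[0,\delta]$.
For $0<r<\delta$, let $\cG_r$ be generated by the increments $W(s)-W(r)$, $s\ge r$.
Conditioning on $\cG_r$ preserves adaptedness and commutes with Lebesgue and It\^o integrals over subintervals of $[r,T]$.
Indeed, this holds for step processes by independence of increments, and it extends by density.
All coefficients are deterministic, so $\E[Y(\cdot)\,|\,\cG_r]$ solves the same homogeneous closed-loop equation on $[r,T]$, with admissible control $\E[w(\cdot)\,|\,\cG_r]$.
Its initial value is $\E[Y(r)\,|\,\cG_r]=y(r)=0$, so it vanishes by the previous case.
As $r\downarrow0$, the $\sigma$-fields $\cG_r$ increase and generate $\sigma(W)$.
Martingale convergence now gives $Y(s)=0$ for every $s>0$.

This proves (ii).
For the converse implication in the last assertion, note that the outcomes of an optimal strategy are open-loop optimal controls.
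\end{proof}

\begin{remark}\label{rem:gap}
The proof of \cite[Proposition 4.3]{SW19} also obtains convergence on intervals $[t,t+\Delta_t]$.
Its last paragraph, which is used again for Proposition 4.4 there, selects finitely many of them to cover $[0,T']$, where $T'<T$.
This is the step that fails.
The interval $[t,t+\Delta_t]$ is not a neighborhood of $t$, so compactness does not provide a finite subcover.
\end{remark}

We next determine when the original statement holds.
For an open-loop solvable problem, \eqref{stationary} shows that $u^{t,\xi}-u^{t,0}$ is the unique $w\in(\ker\cM_t)^\perp$ with $\cM_tw+\cL_t\xi=0$.
The map $\xi\mapsto w$ is linear and has a closed graph. Its norm
\[
\kappa(t)=\sup\big\{\|u^{t,\xi}-u^{t,0}\|:\ (t,\xi)\in\cD,\ \E|\xi|^2\le1\big\}
\]
is therefore finite. It is the Lipschitz constant of $\xi\mapsto u^{t,\xi}$.

\begin{theorem}\label{thm:sharp}
Assume {\rm(H1)} and {\rm(H2)}, let Problem {\rm(MF-SLQ)} be open-loop solvable, and let $\Gamma^*$ be as in Theorem~\ref{thm:main}.
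The following are equivalent:
\begin{enumerate}[\rm(i)]
\item Problem {\rm(MF-SLQ)} is weakly closed-loop solvable;
\item $\Theta^*$ and $\bar\Theta^*$ are square-integrable on every compact subinterval of $(0,T)$;
\item $\kappa$ is bounded on every compact subinterval of $(0,T)$;
\item $\Gamma_\e\to\Gamma^*$ in $L^2$ on every compact subinterval of $(0,T)$, and $\Gamma^*$ is a weak closed-loop optimal strategy on $(t,T)$ for every $t\in[0,T)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $0<t_1<t_2<T$.

\smallskip
(i) $\Rightarrow$ (ii).
Take $t\in(0,t_1)$ and a weak closed-loop optimal strategy $(\Theta,\bar\Theta,v)$ on $(t,T)$.
Apply Corollary~\ref{cor:Phi} to its closed-loop solutions.
By \eqref{average} we have $U=\Theta^\chi\Phi$, so \eqref{Phi} becomes $\dot\Phi=(A^\chi+B^\chi\Theta^\chi)\Phi$.
The coefficient is locally integrable on $(t,T)$ and $\Phi$ is invertible near $t$, so $\Phi$ is invertible on all of $[t,T)$.
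Since $\Theta_\e^\chi\Phi$ is bounded in $L^2(t,T)$, the family $\Theta_\e^\chi$ is bounded in $L^2(t_1,t_2)$.
This bound passes to the limit on each compact subset of $[t_1,t_2]\setminus Z$.
As $Z$ is a null set, monotone convergence and the two choices of $\chi$ give (ii).

\smallskip
(ii) $\Rightarrow$ (iii).
Let $t\in[t_1,t_2]$, and put $Y=X^{t,\xi}-X^{t,0}$ and $w=u^{t,\xi}-u^{t,0}=\Theta^*Y+\bar\Theta^*\E[Y]$.
The homogeneous closed-loop equation satisfies (H1) on $[t_1,t_2]$.
By Lemma~\ref{lem:sde}, $\E|Y(s)|^2\le K\E|\xi|^2$ for $s\in[t,t_2]$, with $K$ independent of $t$ and $\xi$.
By the uniqueness in Theorem~\ref{thm:main}, the restriction of $u^{t,\xi}$ to $[t_2,T]$ is the least-norm optimal control for $(t_2,X^{t,\xi}(t_2))$, and likewise for $u^{t,0}$.
Splitting the integral at $t_2$, we get
\[
\|w\|^2\le K\Big[2\int_{t_1}^{t_2}\big(|\Theta^*|^2+|\bar\Theta^*|^2\big)ds+\kappa(t_2)^2\Big]\E|\xi|^2.
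\]

\smallskip
(iii) $\Rightarrow$ (iv).
For $t\in[t_1,t_2]$, apply Corollary~\ref{cor:Phi} to the least-norm pairs.
Then $\|U\|_{L^2(t,T)}\le\sqrt n\,\kappa(t)$.
By \eqref{Phi}, Gronwall's inequality and the Cauchy--Schwarz inequality,
\[
|\Phi(s)-I|\le K\int_t^s|A^\chi|\,dr+K\Big(\int_t^s|B^\chi|^2dr\Big)^{1/2},\qquad s\in[t,T],
\]
with $K$ independent of $t$.
Hence a single $\delta\in(0,T-t_2)$ works in Step 1 of the proof of Theorem~\ref{thm:main} for all $t\in[t_1,t_2]$.
Finitely many intervals $[t,t+\delta]$ of this fixed length cover $[t_1,t_2]$, so $\Gamma_\e\to\Gamma^*$ in $L^2$ on $[t_1,t_2]$.
In particular $\Gamma^*$ is square-integrable there, and it is optimal by Theorem~\ref{thm:main}.

\smallskip
(iv) $\Rightarrow$ (i) holds by Definition~\ref{def:weak}.
\end{proof}

\section{An Example}\label{sec:example}

We close by computing $\Gamma_\e$, $\Gamma^*$, $Z$ and $\kappa$ for a problem with a mean-field cost.
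It shows that the failure in Example~\ref{ex:counter} does not come from the discontinuity of a coefficient.

\begin{example}
Let $n=m=1$ and $T=2$.
Choose $\beta\in C^\infty([0,2])$ that is positive on $[0,1)$ and zero on $[1,2]$, and put $h(s)=\int_s^2\beta(r)^2dr$.
Take
\[
dX(s)=\beta(s)u(s)\,ds+X(s)\,dW(s),\qquad J(t,\xi;u)=|\E[X(2)]|^2.
\]
For $t<1$, a control is optimal exactly when $\E[\xi]+\int_t^2\beta\,\E[u]\,ds=0$.
For $t\ge1$, every control is optimal.
So the problem is open-loop solvable, with
\[
u^{t,\xi}=-\frac{\E[\xi]}{h(t)}\,\beta,\quad\kappa(t)=h(t)^{-1/2}\quad(t<1);
\qquad u^{t,\xi}=0,\quad\kappa(t)=0\quad(t\ge1).
\]
Since $\kappa(t)\to\infty$ as $t\uparrow1$, Theorem~\ref{thm:sharp} shows that the problem is not weakly closed-loop solvable.

The solution of \eqref{riccati} is $P_\e=0$, $\Pi_\e=\e/(\e+h)$. This gives
\[
\Theta_\e=0,\qquad\bar\Theta_\e=-\frac{\beta}{\e+h},\qquad v_\e=0.
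\]
The one-sided weak closed-loop optimal strategy of Theorem~\ref{thm:main} is therefore
\[
\Theta^*=0,\qquad v^*=0,\qquad
\bar\Theta^*(s)=\begin{cases}-\beta(s)/h(s),&0<s<1,\\0,&1\le s<2.\end{cases}
\]
On $(0,1)$ we have $\beta\bar\Theta^*=\dot h/h$, which is not integrable near $1$.
Thus $\bar\Theta^*$ is not square-integrable on any interval $(1-\delta,1)$, although it is bounded on some right-hand neighborhood of every point, and $Z=\{1\}$.
For $t<1$ and $\chi=1$, the least-norm pairs give $\Phi(s)=h(s)/h(t)$, which is invertible precisely for $s<1$.
No interval of convergence that starts before $1$ reaches $1$, so finitely many such intervals cannot cover $[\frac12,1)$, in accordance with Remark~\ref{rem:gap}.
\end{example}

\end{document}
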